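\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Exact Replay of Pooling Algorithms from Logged Longitudinal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Replay methods evaluate a learning algorithm by extracting, from an old experiment, a dataset distributed exactly as if that algorithm had been run. Existing methods need users to be treated one after another, or need a Markov model for their outcomes. We consider algorithms that treat $n$ users concurrently and learn by pooling their data, with no model for the outcomes. Here replay is circular: whether a logged user may be kept depends on the learned policy, which depends on who is kept. We show that the circularity costs no data. If the per-user Radon--Nikodym weights of a policy class are at most $B$, then every pooling algorithm that uses the class can be replayed exactly from $(1+o(1))nB$ logged users, whereas per-episode rejection sampling needs of order $nB^n$. Our success probability is exactly optimal under uniform logging, where we also show that the minimax squared error for evaluating an algorithm from $N$ users is of order $\min(1,nB/N)$. Exact replay must take exponential time for black-box algorithms. For algorithms that can form at most $M$ policy sequences, we give an unbiased estimator that takes time linear in $M$ and loses only a factor $O(\log M)$ in variance.
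\end{abstract}

\section{Introduction}

Digital intervention trials now use learning algorithms that treat many users over the same period and update a shared policy from everyone's data \citep{yomtov,piette}. Before running such a trial, one would like to know how the algorithm will behave: what reward it will earn, how often it will settle on a poor policy, and what power the planned analysis will have. Data from an earlier randomized study are often available. A common practice is to fit a simulator to those data \citep{trella}, so that the answers depend on the fitted model.

For contextual bandits there is a model-free alternative. The \emph{replay} method \citep{li} passes logged users to the algorithm one at a time and discards those whose logged action differs from the algorithm's choice. What remains is distributed exactly like a real run. The same approach works for episodes of any length, provided that one episode ends before the next begins \citep{mandel}.

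Pooling breaks this argument. Suppose that a user must be discarded at the fifth decision time. Her first four outcomes have already shaped the policy applied to everyone else. Removing her changes that policy, which invalidates other users, whose removal changes the policy again. Accepting or rejecting all $n$ users together avoids the difficulty, but needs exponentially many logged users. This leads to the question we study:
\begin{quote}
\emph{Without a model for the outcomes, how many logged users are needed to replay one run of a pooling algorithm on $n$ users?}
\end{quote}
We have not seen it posed as a formal conjecture. It is the case that the replay literature leaves uncovered, and to our knowledge no exact method using polynomially many users was known.

\subsection{Our Contribution}

We build on an idea of \citet{zjm}. They attach to each user a Radon--Nikodym weight for each possible policy, and show that products of weighted terms factor over users in spite of pooling. They use the weights to analyze estimators under the algorithm that collected the data. We use them to produce data from an algorithm that was never run.
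\begin{enumerate}
\item \textbf{Exact Replay at the Cost of a Fixed Policy:} From $N$ logged users we replay any pooling algorithm with success probability $\PP(\Bin(N,1/B)\ge n)$, where $B$ bounds the weights of its policy class (Theorem~\ref{thm:replay}). Ordinary rejection sampling has the same success probability for a policy that does not learn. We assume no smoothness, policy convergence or Markov property, and the log may itself come from a pooling algorithm.
\item \textbf{Matching Lower Bounds:} This success probability cannot be improved in general, and replay gives minimax-rate estimates of an algorithm's performance (Theorem~\ref{thm:optimal}).
\item \textbf{Computation:} Exact replay needs exponentially many calls to a black-box algorithm (Proposition~\ref{prop:query}). When the algorithm can form only $M$ policy sequences, we give a nearly rate-optimal unbiased estimator whose running time is linear in $M$ (Theorem~\ref{thm:fast}).
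\end{enumerate}

\section{Preliminaries}

There are $T$ decision times and a finite action set $\mathcal A$ of size $K\ge2$. A user has a baseline observation $X_0$ and, after actions $a_{1:t}$, an observation $X_t(a_{1:t})$ that contains both her outcome and her next state. Observations lie in standard Borel spaces, and all functions below are measurable. The potential outcomes
\[
D^{(i)}=\big\{X_t^{(i)}(a_{1:t}) : 0\le t\le T,\ a_{1:t}\in\mathcal A^t\big\}
\]
are i.i.d.\ over users, with an arbitrary unknown law $\mathcal P$. The history of user $i$ is $H_t^{(i)}=(X_0^{(i)},A_1^{(i)},X_1^{(i)},\dots,A_t^{(i)},X_t^{(i)})$. For an ordered tuple $J$ of users, $H_t^J$ lists their histories in that order.

The \emph{log} is $H_T^{(1:N)}$. Given the potential outcomes and the past, the logged actions at time $t$ are independent, with known probabilities $b_t^{(i)}(a)$ that may depend on all of $H_{t-1}^{(1:N)}$. A \emph{fixed policy} is a rule, common to all users, that looks only at the user's own history. Logging is \emph{uniform} if $b_t^{(i)}\equiv 1/K$.

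\section{Problem Statement}

\subsection{Evaluation Objective}

A \emph{candidate algorithm} acts on $n$ users. At time $t$ it draws their actions independently, with probabilities $\pi_t^{(j)}(a;H_{t-1}^{(1:n)})$ for $j=1,\dots,n$. These are arbitrary known functions of the pooled history. Let $Q$ be the law of the resulting $n$ trajectories when the potential outcomes are drawn from $\mathcal P$.

\begin{definition}[Exact Replay]
A \emph{replay} is a randomized rule that reads the log and returns either a tuple $J$ of $n$ distinct users or the empty tuple $\emptyset$, which signals failure. It may use the logging probabilities and the candidate, but not $\mathcal P$. It is \emph{exact} if, for every $\mathcal P$, the law of $H_T^J$ given $J\ne\emptyset$ is $Q$.
\end{definition}

We also want to estimate $V=\int g\,dQ$ for a given function $g$ of the whole trial, with values in $[0,1]$. For example, $g$ may be the average reward, or the indicator that a planned test rejects.

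\subsection{Assumptions on the Candidate Algorithm}

\begin{condition}[Bounded Weights]\label{cond:weights}
There are functions $\bar\pi_t$ of a user's own history such that $\pi_t^{(j)}(a;H_{t-1}^{(1:n)})\le\bar\pi_t(a;H_{t-1}^{(j)})$ for all arguments. Along every possible log, $b_t^{(i)}(a)>0$ whenever $\bar\pi_t(a;H_{t-1}^{(i)})>0$, and
\begin{equation}\label{eq:weights}
\bar W_t^{(i)}\triangleq\prod_{s=1}^t\frac{\bar\pi_s(A_s^{(i)};H_{s-1}^{(i)})}{b_s^{(i)}(A_s^{(i)})}\le B
\qquad\text{for all $i$ and }0\le t\le T.
\end{equation}
\end{condition}

\begin{remark}[The Constant $B$]
Suppose that the candidate uses policies $\pi_t(\cdot\,;\beta_t)$ with a separate parameter for each decision time, as in \citet{zjm}. Taking $\bar\pi_t=\sup_{\beta_t}\pi_t(\cdot\,;\beta_t)$ makes $\bar W_T^{(i)}$ the supremum of the Radon--Nikodym weights of the fixed policies in the class. If all logging probabilities are at least $b_{\min}$, then \emph{every} candidate satisfies Condition~\ref{cond:weights} with $\bar\pi_t=1$ and $B=b_{\min}^{-T}$.
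\end{remark}

The next condition is used only for the fast estimator.

\begin{condition}[Finitely Many Policy Sequences]\label{cond:finite}
The log is collected by a fixed policy $b$. At time $t$ the candidate computes a function $\hat\beta_t$ of $H_{t-1}^{(1:n)}$ and treats user $j$ with probabilities $\pi_t(a;H_{t-1}^{(j)},\hat\beta_t)$. For every input, $\hat\beta=(\hat\beta_1,\dots,\hat\beta_T)$ lies in a set $\mathcal M$ of size $M$. For every $\beta\in\mathcal M$, the policy $\pi_t(\cdot\,;\cdot\,,\beta_t)$ vanishes wherever $b_t$ does, and
\[
W(h;\beta)\triangleq\prod_{t=1}^T\frac{\pi_t(a_t;h_{t-1},\beta_t)}{b_t(a_t;h_{t-1})}\le B
\qquad\text{for every possible logged trajectory }h.
\]
\end{condition}

For an $\epsilon$-greedy bandit algorithm without contexts, $\hat\beta_t$ is the current best arm, so $M\le K^T$. If each $\hat\beta_t$ is a function of $d$ counts bounded by $nT$, as in Thompson sampling with binary rewards, then $M\le(nT+1)^{dT}$.

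\section{Related Work}

Replay is a form of rejection sampling \citep{vn}. \citet{li} proved its exactness for contextual bandits. \citet{dudik} and \citet{mary} use more of the log and allow some bias. These methods concern users who receive one action each and are handled in turn.

The closest work is that of \citet{mandel}. Their queue-based and per-state methods require a known discrete Markov state. Their per-episode method needs no such assumption, but episodes cannot overlap. To apply it to a pooling algorithm one must regard all $n$ users as one episode, whose weight can be as large as $B^n$. One replay then uses of order $nB^n$ logged users.

\citet{zjm} derive the limiting distribution of Z-estimators under the algorithm that collected the data, assuming that its policies are smooth and converge. \citet{replicable} show that the policies of common algorithms need not converge. We work at finite $n$ and allow such algorithms. In supervised learning, \citet{luo} show that assumption-free evaluation of a black-box algorithm needs many more observations than its training set has. The factor $n$ in our minimax rate is of the same nature.

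Our construction fills in a residual distribution, as in the usual maximal coupling. \citet{hrs} embed an adaptive sequence with bounded conditional densities in an i.i.d.\ sample, again one observation at a time. Our variance bound adapts the proof of level-$k$ inequalities by hypercontractivity \citep{odonnell}, with a self-normalization step.

\section{Main Results}

\subsection{Ideas Behind the Proofs}

\subsubsection{Radon--Nikodym Weights as Acceptance Probabilities}

First let the candidate be a fixed policy $\pi$, with weights $W^{(i)}\le B$. In our notation, the product lemma of \citet{zjm} reads
\begin{equation}\label{eq:product}
\E\bigg[\prod_{i=1}^N\big(W^{(i)}f(H_T^{(i)})+c\big)\bigg]=\big(\E_\pi[f(H_T)]+c\big)^N.
\end{equation}
Mark user $i$ with probability $W^{(i)}/B$, and take $c=1$ and $f=(u-1)/B$ for a bounded function $u$. The left side of \eqref{eq:product} becomes the expected product of $u$ over the marked users. The right side is the same quantity for $\Bin(N,1/B)$ independent trajectories under $\pi$. So marking replays a fixed policy, even from a pooled log.

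\subsubsection{Resolving the Circularity}

For a pooling candidate, a user's weight depends on the tuple $J$ in which she is placed. We therefore keep a probability $\rho(J)$ for every tuple, and read the log one action at a time. When user $i$ acts, each tuple containing $i$ has its probability multiplied by its own Radon--Nikodym ratio. The probabilities then no longer sum to one, and we let the tuples that do \emph{not} contain $i$ absorb the difference. This does not bias those tuples: the adjustment has mean zero, and their members never see user $i$'s data.

The adjustment is possible only if the tuples containing $i$ have little total probability, and we need this for every user at every step. To guarantee it, we keep a joint law of $J$ and a vector of marks. The marks are independent, user $i$ is marked with probability $\bar W_t^{(i)}/B$, and every member of $J$ is marked. Making the adjustment separately for each configuration of the other users' marks preserves all three properties.

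\subsubsection{Self-Consistent Policy Parameters}\label{sec:estimator}

Under Condition~\ref{cond:finite} we follow \citet{zjm} in indexing the weights by the policy parameter. Put $p=2n/N$ and $\kappa=\PP(\Bin(N,p)\ge n)$. One \emph{sweep} does the following, independently for each $\beta\in\mathcal M$.
\begin{enumerate}
\item Mark each user $i$ independently with probability $pW(H_T^{(i)};\beta)$.
\item If at least $n$ users are marked, let $J$ list the first $n$ of them. Accept $J$ if $\hat\beta(H_T^J)=\beta$.
\end{enumerate}
After $m$ independent sweeps of the same log, define
\begin{equation}\label{eq:estimator}
\hat V_m\triangleq\frac1{\kappa m}\sum_{\text{accepted }J}g(H_T^J),
\end{equation}
where tuples are counted with multiplicity. The difficulty is that the $M$ subsamples overlap. We show that this inflates the variance by a factor of order at most $1+\log M$.

\subsection{Formal Statement of Results}

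\begin{theorem}[Exact Replay]\label{thm:replay}
Under Condition~\ref{cond:weights} there is an exact replay whose success probability, for every $\mathcal P$, equals
\begin{equation}\label{eq:success}
\PP\big(\Bin(N,1/B)\ge n\big).
\end{equation}
Its output $J$ is independent of $D^{(1:N)}$. Given $D^{(1:N)}$ and a nonempty value of $J$, the trajectories $H_T^J$ are distributed as a run of the candidate on the users in $J$.
\end{theorem}

By the Chernoff bound, the failure probability is at most $\delta$ once
\[
N\ge B\Big(n+\sqrt{2n\log(1/\delta)}+2\log(1/\delta)\Big).
\]

\begin{remark}[Scope]
A candidate may use an internal random seed, provided that Condition~\ref{cond:weights} holds for each value of the seed. We draw the seed first, and \eqref{eq:success} does not depend on it. This covers dependent assignments, such as budget constraints and matching. For instance, a coin-flip trial with $2n+O(\sqrt n)$ subjects contains an exact matched-pairs trial with $n$ subjects, with probability $0.99$. Also, several independent runs form one larger candidate, so a single log yields independent replicates.
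\end{remark}

\begin{theorem}[Optimality]\label{thm:optimal}
\leavevmode
\begin{enumerate}
\item[(a)] Under Condition~\ref{cond:weights}, for each $g$ there is an estimator with $\E(\hat V-V)^2\le2nB/N$ for every $\mathcal P$.
\item[(b)] Let logging be uniform and $B=K^T$. There is a candidate for which no exact replay succeeds with probability greater than \eqref{eq:success}. For this candidate and some $g$,
\begin{equation}\label{eq:minimax}
\inf_{\hat V}\sup_{\mathcal P}\E(\hat V-V)^2\ge\frac1{512}\min\Big(1,\frac{nB}N\Big).
\end{equation}
If $T\ge2$, then \eqref{eq:minimax} holds with $B/K$ in place of $B$ for another candidate, with $g$ the average final outcome.
\item[(c)] Let the logging rule and the candidate be fixed policies. Suppose that, under some $\mathcal P$, a trajectory of positive probability is $B$ times as likely under the candidate as under the logging policy. Then, under that $\mathcal P$, every exact replay succeeds with probability at most $N/(nB)$.
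\end{enumerate}
\end{theorem}

The replay in Theorem~\ref{thm:replay} is an explicit finite recursion, but it takes exponential time. Some exponential cost is unavoidable.

\begin{proposition}[Black-Box Replay is Slow]\label{prop:query}
Let $T=1$ and $\mathcal A=\{0,1\}$, let logging be uniform, and let $X_0$ be uniform on $\{1,\dots,\Lambda\}$. Consider candidates that assign actions by a function $\varphi:\{1,\dots,\Lambda\}^n\to\{0,1\}^n$ of the baselines. Suppose that a replay is exact for every $\varphi$ and accesses $\varphi$ only through at most $C$ evaluations. Then for some $\varphi$ it succeeds with probability at most $(C+1)2^{-n}+N^2/\Lambda$.
\end{proposition}

\begin{theorem}[Fast Unbiased Evaluation]\label{thm:fast}
Assume Condition~\ref{cond:finite}. Let $L=1+\log M$ and suppose that $N\ge48nBL$. Then $\hat V_m$ uses at most $Mm$ evaluations of $\hat\beta$, and for every $\mathcal P$,
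\begin{equation}\label{eq:fast}
\E[\hat V_m]=V,\qquad \Var(\hat V_m)\le1500\,\frac{nBL}N+\frac2m.
\end{equation}
Moreover, let $J$ be drawn uniformly from the accepted tuples, or chosen arbitrarily if there are none. The total variation distance between the law of $H_T^J$ and $Q$ is at most the square root of the variance bound in \eqref{eq:fast}.
\end{theorem}

\section{A Worked Example}

One might hope simply to choose at random among the tuples that agree with the candidate. This is biased. Take $T=1$, $N=3$, $n=2$, two actions, uniform logging and continuous baselines. The candidate treats only the user with the larger baseline. Number the logged users by increasing baseline, so that a pair $i<j$ agrees with the candidate when $(A^{(i)},A^{(j)})=(0,1)$.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Logged actions}&\textbf{Agreeing pairs}&\textbf{Uniform choice}&\textbf{Exact replay}\\\hline
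$010$&$12$&$1$&$1$\\
$101$&$23$&$1$&$1$\\
$011$&$12,\ 13$&$1/2,\ 1/2$&$1/3,\ 2/3$\\
$001$&$23,\ 13$&$1/2,\ 1/2$&$1/3,\ 2/3$\\\hline
\end{tabular}
\end{center}

The other four action patterns have no agreeing pair. Given success, uniform choice returns the pair $13$ with probability $1/4$, where $1/3$ is correct. For baselines uniform on $[0,1]$, it gives an expected baseline gap of $5/16$ instead of $1/3$. The last column is the rule of Theorem~\ref{thm:replay}, applied after shuffling the users. It returns the three pairs equally often and succeeds with probability $1/2=\PP(\Bin(3,1/2)\ge2)$.

\section{Discussion}

Pooling makes replay harder to compute, but it does not increase the number of users needed. Theorem~\ref{thm:replay} also limits what a pooled adaptive design can gain. Any analysis of such a trial on $n$ users can be reproduced, up to the failure probability, from a non-adaptive trial on about $nB$ users. Lower bounds for the non-adaptive trial therefore carry over.

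The main limitation is that $B$ can grow exponentially with $T$. Theorem~\ref{thm:optimal} shows that this cannot be avoided without assumptions on the outcomes. Two questions remain open. We do not know whether $O(nB)$ users suffice for exact replay when only the weight that the candidate actually accumulates is bounded, rather than its envelope \eqref{eq:weights}. We also do not know whether the factor $L$ in Theorem~\ref{thm:fast} can be removed at a similar running time.

\subsection*{Overview of Appendices}
\begin{itemize}
\item \textbf{Appendix~\ref{app:replay}} constructs the replay and proves Theorem~\ref{thm:replay}.
\item \textbf{Appendix~\ref{app:optimal}} proves Theorem~\ref{thm:optimal} and Proposition~\ref{prop:query}.
\item \textbf{Appendix~\ref{app:fast}} proves Theorem~\ref{thm:fast}.
\end{itemize}

\appendix

\section{Construction of the Replay}\label{app:replay}

\noindent\textbf{Overview.} Section~\ref{app:step} gives the update for one logged action. Section~\ref{app:full} applies it $NT$ times.

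\subsection{Updating After One Action (Lemma~\ref{lem:step})}\label{app:step}

Let $\mathcal J$ consist of the increasing $n$-tuples from $\{1,\dots,N\}$ and the empty tuple. For $q\in[0,1]^N$, call a probability mass function $\nu$ on $\mathcal J\times\{0,1\}^N$ \emph{$q$-admissible} if, for $(J,R)\sim\nu$,
\begin{enumerate}
\item[(i)] the marks $R_1,\dots,R_N$ are independent, with $\PP(R_k=1)=q_k$;
\item[(ii)] $R_k=1$ for every $k\in J$, almost surely.
\end{enumerate}

\begin{lemma}[One-Step Update]\label{lem:step}
Let $\nu$ be $q$-admissible with $J$-marginal $\rho$, and fix a user $i$. Let $b$ and $(\pi_J)_{J\ni i}$ be distributions on $\mathcal A$. Suppose that $\pi_J\le\bar\pi$ for a nonnegative function $\bar\pi$ that vanishes wherever $b$ does, and that
\[
q_i^a\triangleq q_i\,\bar\pi(a)/b(a)\le1\qquad\text{whenever }b(a)>0.
\]
Let $q^a$ be $q$ with its $i$th entry replaced by $q_i^a$. Then for the actions with $b(a)>0$ there are $q^a$-admissible laws $\nu_a$, whose $J$-marginals $\rho_a$ satisfy
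\begin{align}
b(a)\rho_a(J)&=\rho(J)\pi_J(a)&&\text{if }i\in J,\label{eq:member}\\
\textstyle\sum_a b(a)\rho_a(J)&=\rho(J)&&\text{if }i\notin J.\label{eq:nonmember}
\end{align}
\end{lemma}

\begin{proof}
Throughout, $a$ ranges over the actions with $b(a)>0$. Write a mark vector as $(r,z)$, where $z$ is the mark of user $i$ and $r$ holds the other marks. Put
\[
w(J,r)=\sum_z\nu(J,r,z),\qquad w(r)=\sum_Jw(J,r),\qquad w_0(r)=\sum_{J\not\ni i}w(J,r).
\]
By (ii) and then (i),
\begin{equation}\label{eq:room}
\sum_{J\ni i}w(J,r)\le\sum_J\nu(J,r,1)=q_i\,w(r).
\end{equation}

\emph{Tuples that contain $i$.} For these, set
\[
\nu_a(J,r,1)=w(J,r)\,\frac{\pi_J(a)}{b(a)},\qquad\nu_a(J,r,0)=0.
\]
Summing over the marks gives \eqref{eq:member}.

\emph{The remaining mass.} Define
\[
s_a(r,1)=q_i^a\,w(r)-\sum_{J\ni i}\nu_a(J,r,1),\qquad s_a(r,0)=(1-q_i^a)\,w(r).
\]
The first quantity is nonnegative by \eqref{eq:room} and $\pi_J\le\bar\pi$. The second is nonnegative because $q_i^a\le1$. Since each $\pi_J$ sums to one over the support of $b$,
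\begin{equation}\label{eq:slack}
\sum_ab(a)\sum_zs_a(r,z)=w(r)-\sum_{J\ni i}w(J,r)=w_0(r).
\end{equation}

\emph{Tuples that do not contain $i$.} For these, set
\[
\nu_a(J,r,z)=s_a(r,z)\,\frac{w(J,r)}{w_0(r)}.
\]
If $w_0(r)=0$, then every $s_a(r,z)$ is zero by \eqref{eq:slack}, and we set $\nu_a(J,r,z)=0$. Display \eqref{eq:slack} now gives \eqref{eq:nonmember}.

\emph{Admissibility.} By construction, $\sum_J\nu_a(J,r,z)$ equals $q_i^aw(r)$ for $z=1$ and $(1-q_i^a)w(r)$ for $z=0$. Since $w(r)$ is the product law of the other marks, $\nu_a$ has total mass one and satisfies (i). Property (ii) holds for user $i$ by construction. It holds for the other users because $\nu_a(J,r,z)>0$ implies $w(J,r)>0$.
\end{proof}

\subsection{Exact Replay (Theorem~\ref{thm:replay})}\label{app:full}

\begin{proof}
\emph{The rule.} Let $\nu_0$ be the following law of $(J,R)$. The marks are i.i.d.\ Bernoulli$(1/B)$, and $J$ lists the first $n$ marked users, or is empty if there are fewer than $n$. This law is admissible for $q=(1/B,\dots,1/B)$.

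Read the logged actions in $NT$ steps, ordered first by time and then by user. At the step for $A_t^{(i)}$, apply Lemma~\ref{lem:step} to the current law, with
\[
b=b_t^{(i)},\qquad\bar\pi=\bar\pi_t(\cdot\,;H_{t-1}^{(i)}),\qquad\pi_J=\pi_t^{(j)}(\cdot\,;H_{t-1}^J),
\]
where $j$ is the position of $i$ in $J$. Replace the current law by $\nu_a$ for $a=A_t^{(i)}$. By induction, $q_i=\bar W_{t-1}^{(i)}/B$ before this step and $q_i=\bar W_t^{(i)}/B$ after it. Condition~\ref{cond:weights} therefore supplies the hypotheses of the lemma.

Let $\rho_s$ be the $J$-marginal after $s$ steps. The replay outputs a draw from $\rho_{NT}$. All of its inputs are computed from the log.

\emph{The law of the output.} Condition on $D^{(1:N)}$. Fix a nonempty tuple $J$ and an array $\alpha=(\alpha_t^{(i)})$ of actions for its members. The potential outcomes and $\alpha$ determine histories for these users. Let $c_{t,i}$ be the probability that the candidate, at those histories, gives action $\alpha_t^{(i)}$ to user $i$ at time $t$. The numbers $c_{t,i}$ are constants. Their product is the probability that a real run on the users in $J$ takes the actions $\alpha$.

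Let $\mathcal F_s$ be generated by the first $s$ logged actions, and define
\[
Z_s=\rho_s(J)\,\II\{\text{the actions of members of $J$ in the first $s$ steps agree with }\alpha\}.
\]
Suppose that step $s$ reads $A_t^{(i)}$. Because the logged actions at time $t$ are conditionally independent, this action has law $b_t^{(i)}$ given $\mathcal F_{s-1}$. Displays \eqref{eq:member} and \eqref{eq:nonmember} give
\[
\E[Z_s\mid\mathcal F_{s-1}]=
\begin{cases}c_{t,i}\,Z_{s-1}&\text{if }i\in J,\\ Z_{s-1}&\text{if }i\notin J.\end{cases}
\]
In the first case, if $b_t^{(i)}(\alpha_t^{(i)})=0$, both sides vanish by Condition~\ref{cond:weights}. Iterating,
\[
\PP\big(\text{output }J,\ A^J_{1:T}=\alpha\ \big|\ D^{(1:N)}\big)=\E\big[Z_{NT}\mid D^{(1:N)}\big]=\rho_0(J)\prod_{t=1}^T\prod_{i\in J}c_{t,i}.
\]
Summing over $\alpha$ shows that the output has law $\rho_0$, whatever the potential outcomes. This gives \eqref{eq:success} and the independence claim. Dividing by $\rho_0(J)$ gives the conditional law of the trajectories. Finally, by independence, the potential outcomes of the selected users are i.i.d.\ from $\mathcal P$ given $J$. Hence $H_T^J$ has law $Q$.
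\end{proof}

\section{Optimality Results}\label{app:optimal}

\subsection{Statistical Optimality (Theorem~\ref{thm:optimal})}

\begin{proof}
\emph{Part (a).} If $N<2nB$, output $1/2$. Otherwise let $k=\lfloor N/(2nB)\rfloor\ge N/(4nB)$. Apply Theorem~\ref{thm:replay} to the candidate that consists of $k$ independent runs, on $kn$ users in all. On success, average the $k$ values of $g$. On failure, output $1/2$. Since $kn\le N/(2B)$, Chebyshev's inequality bounds the failure probability by $4B/N$. The mean squared error is thus at most
\[
\frac1{4k}+\frac14\cdot\frac{4B}N\le\frac{2nB}N.
\]

\emph{Part (b).} Let the candidate give every user one fixed action sequence $a^*$. A successful exact replay needs $n$ logged users who received $a^*$, and the number of such users is $\Bin(N,1/B)$. This proves the first claim.

For \eqref{eq:minimax} we use Le Cam's two-point method. Let all potential outcomes be zero, except that $X_T(a^*)$ is Bernoulli$(\theta)$. Let $g$ indicate that some user has $X_T=1$, so that $V(\theta)=1-(1-\theta)^n$. Put
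\[
\eta=\min\big(1,\sqrt{nB/N}\big),\qquad\theta_0=\frac1{4n},\qquad\theta_1=(1+\eta)\theta_0.
\]
On $[0,1/(2n)]$ we have $V'\ge n/2$, so $V(\theta_1)-V(\theta_0)\ge\eta/8$. The Kullback--Leibler divergence between the two laws of the log is at most
\[
\frac NB\cdot\frac{(\theta_1-\theta_0)^2}{\theta_0(1-\theta_0)}\le\frac{N\eta^2}{3nB}\le\frac13.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The average of an estimator's two risks is therefore at least $\frac14(\eta/8)^2(1-\frac12)=\eta^2/512$.

For the last claim, use this construction on the first $T-1$ decision times. At time $T$, let the candidate give everyone action $1$ if some user had $X_{T-1}=1$, and a different action otherwise. Put $X_T=\II\{A_T=1\}$. The average final outcome has mean $V(\theta)$, and the last decision time adds no information about $\theta$ to the log. The same calculation applies, with $K^{T-1}$ in place of $B$.

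\emph{Part (c).} Let the trajectory have probability $\gamma>0$ under logging, and let $s$ be the success probability. The expected number of copies of the trajectory is $snB\gamma$ in the output and $N\gamma$ in the log. Hence $s\le N/(nB)$.
\end{proof}

\subsection{Black-Box Replay is Slow (Proposition~\ref{prop:query})}

\begin{proof}
Choose $\varphi$ uniformly at random. At the cost of one more evaluation, assume that the replay evaluates $\varphi$ at the baselines of the tuple it returns. By exactness, on success this value equals the tuple's logged actions.

With probability at least $1-N^2/\Lambda$, the logged baselines are distinct. Each input to $\varphi$ then corresponds to at most one tuple of logged users. The value of $\varphi$ at a new input is uniform given everything seen so far, so it matches that tuple's logged actions with probability $2^{-n}$. A union bound proves the claim on average over $\varphi$, and hence for some $\varphi$.
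\end{proof}

\section{Analysis of the Fast Estimator}\label{app:fast}

\noindent\textbf{Overview.} Section~\ref{app:planted} identifies the law of the accepted subsamples. Section~\ref{app:variance} bounds the variance due to the log. Section~\ref{app:finish} adds the variance due to the sweeps. We use two standard results.
\begin{itemize}
\item \textbf{Hoeffding decomposition} \citep[Section 8.3]{odonnell}. A bounded function $F$ of $N$ i.i.d.\ variables with law $P$ is a sum of orthogonal bounded functions $F_I$, for $I\subseteq\{1,\dots,N\}$. Each $F_I$ depends only on the coordinates in $I$ and integrates to zero against $P$ in each of them.
\item \textbf{Bonami's inequality} \citep[Theorem 9.21]{odonnell}. For independent uniform signs $\sigma_i$, real coefficients $c_I$ and $r\ge2$,
\[
\Big\|\sum_{|I|=k}c_I\prod_{i\in I}\sigma_i\Big\|_r\le(r-1)^{k/2}\Big(\sum_{|I|=k}c_I^2\Big)^{1/2}.
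\]
\end{itemize}

\subsection{The Law of the Accepted Subsamples (Lemma~\ref{lem:planted})}\label{app:planted}

Let $P$ be the law of a logged trajectory, and let $P_\beta=W(\cdot\,;\beta)P$ be the law of a trajectory under the fixed policy $\beta$. Comparing action probabilities given the potential outcomes shows that
\begin{equation}\label{eq:density}
\frac{dQ}{dP^n}(h_{1:n})=\prod_{j=1}^nW\big(h_j;\hat\beta(h_{1:n})\big).
\end{equation}
The assumption on $N$ gives $p\le pB\le1/24$. Chebyshev's inequality gives $1-\kappa\le2n/(n+1)^2\le1/2$.

In a sweep, let $Y_i^\beta=H_T^{(i)}$ if user $i$ is marked for $\beta$, and let $Y_i^\beta$ be a blank symbol $*$ otherwise. For fixed $\beta$, the $Y_i^\beta$ are i.i.d.\ with law
\[
\mu_\beta=(1-p)\delta_*+pP_\beta.
\]
If a vector $y$ has at least $n$ non-blank entries, let $\hat\beta(y)$ and $G(y)$ be the values of $\hat\beta$ and $g$ at the first $n$ of them. Otherwise let $G(y)=0$ and $\hat\beta(y)=\beta^0$, a fixed element of $\mathcal M$. Define
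\[
\mathbb Q(dy)=\sum_{\beta\in\mathcal M}\II\{\hat\beta(y)=\beta\}\,\mu_\beta^N(dy).
\]

\begin{lemma}\label{lem:planted}
$\mathbb Q$ is a probability measure and $\int G\,d\mathbb Q=\kappa V$. For every set $I$ of users and every function $f\ge0$,
\begin{equation}\label{eq:marginal}
\E_{\mathbb Q}\big[f(Y_I)\,\II\{Y_i\ne*\text{ for all }i\in I\}\big]\le(pB)^{|I|}\int f\,dP^I.
\end{equation}
\end{lemma}

\begin{proof}
As in \eqref{eq:density}, $\mathbb Q$ is the law of the following experiment. Enroll each user independently with probability $p$, and call the enrolled set $S$. If $|S|\ge n$, run the candidate on the first $n$ enrolled users, and treat the other enrolled users with the policies that it forms. If $|S|<n$, treat all enrolled users with $\beta^0$. This proves the first two claims.

The event $I\subseteq S$ has probability $p^{|I|}$. Given such an $S$, the density of the enrolled trajectories with respect to $P^S$ is
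\[
\prod_{i\in S}W(h_i;\hat\beta)\le B^{|I|}\prod_{i\in S\setminus I}W(h_i;\hat\beta).
\]
The last product is the density of a modified experiment, in which the users in $I$ follow the logging policy while $\hat\beta$ is computed as before. In that experiment the users in $I$ are i.i.d.\ with law $P$. This proves \eqref{eq:marginal}.
\end{proof}

\subsection{Variance Due to the Log (Lemma~\ref{lem:variance})}\label{app:variance}

Let $\Phi=\sum_\beta\II\{\hat\beta(Y^\beta)=\beta\}\,G(Y^\beta)$ be the total from one sweep, and let $F=\E[\Phi\mid H_T^{(1:N)}]$. Note that $0\le F\le M$.

\begin{lemma}\label{lem:variance}
For $k\ge1$, let $v_k=\sum_{|I|=k}\E[F_I^2]$. Then $v_k\le e^2(12pBL)^k$.
\end{lemma}

\begin{proof}
All sums over $I$ below are over sets of size $k$.

\emph{Step 1: Passing to $\mathbb Q$.} Given $Y^\beta$, the logged trajectories are independent. The $i$th equals $Y_i^\beta$ if that entry is non-blank, and otherwise has law $(P-pP_\beta)/(1-p)$. Since $F_I$ integrates to zero against $P$ in each coordinate,
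\[
\E[F_I\mid Y^\beta]=\int F_I\,d\bigotimes_{i\in I}\lambda_\beta(Y_i^\beta),
\qquad\text{where }\lambda_\beta(h)=\delta_h,\quad\lambda_\beta(*)=-\frac p{1-p}P_\beta.
\]
Orthogonality gives $v_k=\E[F\sum_IF_I]=\E[\Phi\sum_IF_I]$. Conditioning the term for $\beta$ on $Y^\beta$, we obtain
\begin{equation}\label{eq:vk}
v_k=\E_{\mathbb Q}\bigg[G(Y)\sum_I\int F_I\,d\bigotimes_{i\in I}\lambda_{\hat\beta(Y)}(Y_i)\bigg].
\end{equation}

\emph{Step 2: Symmetrization.} Draw $Y\sim\mathbb Q$ and write $\hat\beta=\hat\beta(Y)$. Given $Y$, draw $Y'\sim\mu_{\hat\beta}^N$. For each $\beta$ define
\[
\Delta_I^\beta=\int F_I\,d\bigotimes_{i\in I}\big(\lambda_\beta(Y_i)-\lambda_\beta(Y_i')\big),
\qquad U_\beta=\frac{\sum_I\Delta_I^\beta}{\big(\sum_I(\Delta_I^\beta)^2\big)^{1/2}},
\]
with $0/0=0$. The signed measure $\lambda_\beta(y)$ averages to zero over $y\sim\mu_\beta$. Hence $\E[\Delta_I^{\hat\beta}\mid Y]$ is the integral in \eqref{eq:vk}. Since $0\le G\le1$, the Cauchy--Schwarz inequality gives
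\begin{equation}\label{eq:cs}
v_k^2\le\E\big[U_{\hat\beta}^2\big]\,\sum_I\E\big[(\Delta_I^{\hat\beta})^2\big].
\end{equation}

\emph{Step 3: The self-normalized factor.} Fix $\beta$, and suppose for the moment that $(Y,Y')\sim\mu_\beta^{2N}$. Swapping $Y_i$ and $Y_i'$ preserves this law and changes the sign of exactly those $\Delta_I^\beta$ with $i\in I$. Making independent random swaps and applying Bonami's inequality, we get
\[
\int|U_\beta|^r\,d\mu_\beta^{2N}\le(r-1)^{kr/2}\qquad\text{for }r\ge2.
\]
The actual law of $(Y,Y')$, restricted to $\{\hat\beta=\beta\}$, is at most $\mu_\beta^{2N}$. Summing over $\beta$ gives $\E|U_{\hat\beta}|^r\le M(r-1)^{kr/2}$. With $r=2+\log M$, it follows that
\begin{equation}\label{eq:selfnorm}
\E\big[U_{\hat\beta}^2\big]\le M^{2/r}(r-1)^k\le e^2L^k.
\end{equation}

\emph{Step 4: The normalizer.} Expand $\Delta_I^{\hat\beta}$ into $2^k$ terms of the form $\pm\int F_I\,d\bigotimes_{i\in I}\lambda_{\hat\beta}(\xi_i)$, where each $\xi_i$ is $Y_i$ or $Y_i'$. Each measure $|\lambda_\beta(y)|$ has mass at most one, and
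\[
|\lambda_\beta(y)|\le\bar\lambda(y)\triangleq\II\{y\ne*\}\,\delta_y+2pB\,P.
\]
By the Cauchy--Schwarz inequality, the square of each term is at most $\int F_I^2\,d\bigotimes_{i\in I}\bar\lambda(\xi_i)$.

For every $I'\subseteq I$ we have the following inequality of measures:
\[
\E\bigg[\bigotimes_{i\in I'}\II\{\xi_i\ne*\}\,\delta_{\xi_i}\bigg]\le(pB)^{|I'|}P^{I'}.
\]
To see this, first condition on $Y$. The coordinates with $\xi_i=Y_i'$ are then independent, and each contributes $pP_{\hat\beta}\le pB\,P$. Then apply \eqref{eq:marginal} to the remaining coordinates. Expanding the product of the $\bar\lambda(\xi_i)$ now gives $\E[\bigotimes_{i\in I}\bar\lambda(\xi_i)]\le(3pB)^kP^I$. Therefore
\begin{equation}\label{eq:normalizer}
\E\big[(\Delta_I^{\hat\beta})^2\big]\le4^k(3pB)^k\int F_I^2\,dP^I.
\end{equation}
Substituting \eqref{eq:selfnorm} and \eqref{eq:normalizer} into \eqref{eq:cs} gives $v_k^2\le e^2(12pBL)^kv_k$, which proves the lemma.
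\end{proof}

\subsection{Fast Unbiased Evaluation (Theorem~\ref{thm:fast})}\label{app:finish}

\begin{proof}
By Lemma~\ref{lem:planted}, $\E[\Phi]=\int G\,d\mathbb Q=\kappa V$, so $\hat V_m$ is unbiased. Since $12pBL=24nBL/N\le1/2$, Lemma~\ref{lem:variance} gives
\[
\Var(F)=\sum_{k\ge1}v_k\le48e^2\,\frac{nBL}N.
\]
Given the log, $\Phi$ is a sum of independent variables with values in $[0,1]$, so its conditional variance is at most $F$. The sweeps are conditionally independent, and $\E[F]\le\kappa$. Thus
\[
\Var(\hat V_m)\le\frac{\Var(F)}{\kappa^2}+\frac{\E[F]}{\kappa^2m}\le192e^2\,\frac{nBL}N+\frac2m.
\]
As $192e^2<1500$, this proves \eqref{eq:fast}.

For the last claim, let $Z$ be the estimator \eqref{eq:estimator} for the constant function $1$, so that $\E[Z]=1$. For any $g$ with values in $[0,1]$, let $\bar g$ be the conditional mean of $g(H_T^J)$ given the log and the sweeps. Then $\hat V_m=Z\bar g$, including when no tuple is accepted. Hence
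\[
\big|\E[g(H_T^J)]-V\big|=\big|\E[(1-Z)\bar g]\big|\le\sqrt{\Var(Z)}.
\]
Taking the supremum over $g$ and applying \eqref{eq:fast} to $Z$ completes the proof.
\end{proof}

\end{document}
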